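\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\spnewtheorem{assumption}[case]{Assumption}{\bfseries}{\itshape}
\begin{document}
\title{Iterated Fisher Markets: A Sharp Threshold for Arrow--Debreu Equilibrium Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Iterated Fisher Markets}
\institute{}
\maketitle

\begin{abstract}
One can search for an Arrow--Debreu equilibrium by solving a Fisher market, resetting each budget to the value of the player's endowment, and repeating. This iteration scales to millions of players, but it may diverge. We ask how widely the ownership of goods must be shared for it to succeed whatever the players' tastes. Suppose that utilities are homogeneous, with elasticity of substitution at least $\sigma\in(0,1/2)$. We show that the optimal Lipschitz constant of the map from budgets to Fisher prices, in Hellinger distance, is $1/(2\sqrt{\sigma(1-\sigma)})$. Consequently the iteration converges, at a rate independent of the size of the market, whenever an explicit \emph{overlap} of the endowment matrix is at least $(1-2\sigma)^2$. The threshold is exact. Below it, every endowment matrix admits CES utilities with several fixed points, and under any smaller constant bound on the overlap, approximating an equilibrium is PPAD-hard. We also show that Leontief markets stay PPAD-hard arbitrarily close to the Fisher model, and we locate the threshold for random endowments.
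\end{abstract}

\section{Introduction}
In the exchange market of Walras, $n$ players sell their endowments of $m$ goods and spend the proceeds on the bundles they like best. Arrow and Debreu~\cite{ad} proved that market-clearing prices exist under mild conditions. The cost of finding them depends heavily on the fact that incomes move with prices.

Fisher's model removes this feedback by giving player $i$ a fixed budget $w_i$. For concave homogeneous utilities and unit supplies, its equilibrium prices $p(w)$ are the multipliers of the Eisenberg--Gale program~\cite{eisenberg}
\begin{equation}\label{eq:EG}
\max_{x\ge0}\ \sum_{i\in[n]}w_i\log u_i(x_i)\qquad\text{s.t.}\quad\sum_{i\in[n]}x_{ij}\le1,\ \forall j\in[m].
\end{equation}
This covers all CES utilities $(\sum_ju_{ij}x_{ij}^\rho)^{1/\rho}$. Their elasticity of substitution $\sigma=1/(1-\rho)$ ranges from $0$ (Leontief) to $\infty$ (linear). Exchange markets are harder. They are solvable in polynomial time for a common elasticity $\sigma\ge1/2$~\cite{cmpv}, but PPAD-hard for each fixed $\sigma<1/2$~\cite{cpy,csvy}.

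The two models are linked by the iteration $w^{k+1}=E\,p(w^k)$, where $e_{ij}$ is the fraction of good $j$ owned by player $i$. Liu, Huang, Li, Ge and Ye~\cite{liu} recently combined it with their GPU solver PDHCG and solved linear exchange markets with $10^7$ players. The iteration can fail even with two players~\cite{ye}. The guarantee in~\cite{liu} assumes random linear utilities, and random endowments whose variance is small relative to an unspecified Lipschitz constant of $p(\cdot)$. It suggests that convergence is decided by a contest between the sensitivity of Fisher prices and the mixing done by $E$.

We ask for the exact terms of this contest. \emph{How sensitive can Fisher prices be to budgets, which endowment matrices make the iteration succeed for all tastes, and could another algorithm succeed under a weaker condition?}

The answer depends on $E$ through one number, which we call its \emph{overlap}:
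\begin{equation}\label{eq:omega}
\omega(E)=\min_{j\ne l}\ \inf_{0<\beta<1}\ \sum_{i\in[n]}\frac{e_{ij}e_{il}}{\beta e_{ij}+(1-\beta)e_{il}}.
\end{equation}
It is $1$ for a Fisher market, and $0$ when some two goods have no common owner.

\subsubsection{Our Contributions.}
Let $0<\sigma<1/2$. The positive results allow any mixture of homogeneous utilities with elasticity at least $\sigma$, including linear and nested CES utilities.
\begin{itemize}
\item[1.] \emph{Exact Sensitivity of Fisher Prices.} In Hellinger distance, $p(\cdot)$ is Lipschitz on the whole simplex with constant $1/(2\sqrt{\sigma(1-\sigma)})$, and this constant is optimal (Propositions~\ref{prop:lip} and~\ref{prop:tight}).
\item[2.] \emph{Exact Convergence Threshold.} For a given $E$, the iteration has a globally attracting fixed point for all such utilities if and only if
\[
\omega(E)\ \ge\ (1-2\sigma)^2 .
\]
Convergence is linear above the threshold and of order $k^{-1/2}$ on it. Both rates are tight and independent of $n$ and $m$ (Theorems~\ref{thm:main} and~\ref{thm:converse}).
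\item[3.] \emph{Matching Hardness.} For every $\omega_0<(1-2\sigma)^2$, approximating an equilibrium of a CES market with overlap at least $\omega_0$ is PPAD-hard. This also holds for $\sigma=0$ (Theorem~\ref{thm:hard}). So no polynomial-time algorithm has a better threshold than the plain iteration, unless $\mathrm{PPAD}=\mathrm{FP}$.
\item[4.] \emph{Random Endowments.} We determine the overlap of a large random endowment matrix (Theorem~\ref{thm:random}). For linear utilities this gives linear convergence with neither random utilities nor a small-variance condition.
\end{itemize}
For example, suppose that a fraction $\tau$ of every good is handed out in fixed shares, as in Fisher's model, and that the rest is owned arbitrarily. With $\rho=-2$, this class of markets is tractable for $\tau\ge1/9$ and PPAD-hard for $\tau<1/9$.

\subsubsection{Further Related Work.}
Repeated solution of~\eqref{eq:EG} goes back to Rutherford's sequential joint maximization~\cite{rutherford}. It was studied experimentally in~\cite{cmprv}, and a related scheme approximates linear exchange markets~\cite{jms}. We know of no earlier global rate for $\sigma<1/2$, and of no earlier complexity threshold between the Fisher and exchange models.

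Uniqueness of equilibrium is surveyed in~\cite{tw24}. It is classical for proportional endowments~\cite{eisenberg,chipman}, and Quah~\cite{quah} gives local results for other endowments. The closest work is that of Cao and Wang~\cite{cao}. They prove that a t\^atonnement contracts in Hilbert's metric if $\sigma>\tau_B(\tau_E+\tau_B)/(1+\tau_B^2)$, where $\tau_B$ and $\tau_E$ are the Birkhoff coefficients of the CES weights and of $E$. Their condition benefits from similar tastes, which ours does not. For unrestricted tastes, however, it requires $\sigma\ge(1+\tau_E)/2$, so it does not reach the range $\sigma<1/2$ for any $E$.

Two-by-two CES markets with several equilibria appear in~\cite{gjerstad,tw17}. Chen, Paparas and Yannakakis~\cite{cpy} used such markets as gadgets, encoding a variable by a pair of prices, and Rubinstein~\cite{rubinstein} obtained hardness at constant accuracy for non-monotone markets. We keep this encoding, but use a gadget that lies exactly on the threshold, and we reduce from \textsc{Pure-Circuit}~\cite{dfhm}. Finally, $1-\omega(E)$ is known in information theory as the strong data processing constant of the channel $E$. Proposition~\ref{prop:sdpi} comes from that literature~\cite{crs,pw,op}.

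\subsubsection{Organization.}
Section~\ref{sec:alg} describes the model and the algorithm. Section~\ref{sec:conv} proves convergence and its converse. Section~\ref{sec:hard} proves hardness, Section~\ref{sec:random} treats random endowments, and Section~\ref{sec:concl} concludes.

\section{Fixed-Point Iteration for Exchange Markets}\label{sec:alg}
Let $m\ge2$, and let $\Delta_m$ denote the probability simplex. The matrix $E$ has columns $E_1,\dots,E_m\in\Delta_n$. Powers of vectors are entrywise, and $0/0=0$. Unless stated otherwise, $\sigma\in(0,1/2]$. We write
\[
r=1-\sigma,\qquad\lambda=1-2\sigma,\qquad\text{so that}\quad4\sigma r=1-\lambda^2 .
\]

\subsection{Utilities}
Let $c_i(p)=\inf\{p^Tx:x\ge0,\ u_i(x)\ge1\}$ be the cost to player $i$ of one unit of utility. The following assumption is what we mean by elasticity at least $\sigma$.
\begin{assumption}\label{ass}
Each $u_i:\mathbb R^m_+\to\mathbb R_+$ is continuous, concave, homogeneous of degree one and not identically zero. Moreover, $y\mapsto c_i(y^{1/r})^r$ is concave on $\mathbb R^m_+$.
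\end{assumption}
A CES utility of elasticity $\sigma'$ has $c_i(p)=(\sum_ja_{ij}p_j^{1-\sigma'})^{1/(1-\sigma')}$, with \emph{weights} $a_{ij}=u_{ij}^{\sigma'}$. Then $c_i(y^{1/r})^r$ is a multiple of a power mean of exponent $(1-\sigma')/r$, which is concave when $\sigma'\ge\sigma$. Cobb--Douglas and linear utilities give a geometric mean and a minimum. Compositions of nondecreasing concave functions are concave, so nested CES utilities qualify if every nest has elasticity at least $\sigma$.

Our negative results use only CES utilities of elasticity exactly $\sigma$, specified by their weights. At positive prices, such a player spends the fraction
\begin{equation}\label{eq:share}
a_{ij}p_j^r\Big/\sum\nolimits_la_{il}p_l^r
\end{equation}
of her income on good $j$. The case $\sigma=0$, $r=1$ is a Leontief player.

\subsection{The Iteration}
We call $p\in\Delta_m$ a \emph{Fisher price vector} for $w\in\Delta_n$ if the players with $w_i>0$ have optimal bundles $x_i$ with $\sum_ix_{ij}\le1$ for all $j$. Such a vector exists~\cite{eisenberg}. By homogeneity, these bundles satisfy
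\begin{equation}\label{eq:opt}
p^Tx_i=w_i,\qquad c_i(p)=w_i/u_i(x_i)>0 .
\end{equation}
In particular, every good with a positive price is sold out. Under Assumption~\ref{ass} the Fisher price vector is unique (Proposition~\ref{prop:lip}), and we denote it by $p(w)$.

As in~\cite{liu}, an \emph{equilibrium} of the exchange market is a vector $p\in\Delta_m$ that is a Fisher price vector for $Ep$. Thus the equilibria are the fixed points of
\[
\Phi(p)=p(Ep),
\]
and the prices generated by Algorithm~\ref{alg} satisfy $p^{k+1}=\Phi(p^k)$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{initial budgets $w^0\in\Delta_n$ and a number of steps $K$.}
\For{$k=0,1,\dots,K$}{
Compute the Fisher prices $p^k=p(w^k)$\;
Set $w^{k+1}=Ep^k$\;}
\KwOut{$p^K$}
\caption{The fixed-point iteration of~\cite{liu}}\label{alg}
\end{algorithm}

\begin{remark}
This notion of equilibrium imposes nothing on players with zero income. Every competitive equilibrium in the usual sense satisfies it, so Theorem~\ref{thm:main} finds the competitive prices whenever they exist. The two notions agree at positive prices, and all equilibria in our negative results have positive prices.
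\end{remark}

\subsection{Overlap}
For probability vectors $p,q$ and $0<\beta<1$, let
\[
M_\beta(p,q)=\sum_j\frac{p_jq_j}{\beta p_j+(1-\beta)q_j},
\]
so that $\omega(E)=\min_{j\ne l}\inf_\beta M_\beta(E_j,E_l)$. Each infimum is a convex problem in one variable. Put $\mu=\beta p+(1-\beta)q$ and $d=p-q$. Substituting $p=\mu+(1-\beta)d$ and $q=\mu-\beta d$ gives
\begin{equation}\label{eq:chi}
1-M_\beta(p,q)=\beta(1-\beta)\sum\nolimits_jd_j^2/\mu_j .
\end{equation}
Hence $\omega(E)\le1$, with equality exactly when all columns agree, that is, when incomes do not depend on $p\in\Delta_m$. A weighted harmonic mean is at least the smaller of its arguments, so
\begin{equation}\label{eq:tau}
\omega(E)\ \ge\ \tau(E):=\sum\nolimits_i\min\nolimits_je_{ij}.
\end{equation}
We call $\tau(E)$ the \emph{Fisher share}. It is the fraction of the economy that is held in fixed proportions.

\section{Convergence Analysis}\label{sec:conv}
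We measure progress in the Hellinger distance between probability vectors,
\[
H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad H(p,q)^2=2-2\sum\nolimits_j\sqrt{p_jq_j}\le2 .
\]
By Cauchy--Schwarz, $\|p-q\|_1\le2H(p,q)$. The analysis rests on one estimate for each line of Algorithm~\ref{alg}. They are proved in Sections~\ref{sec:lip} and~\ref{sec:sdpi}.

\begin{proposition}\label{prop:lip}
Under Assumption~\ref{ass}, Fisher prices are unique, and:
\begin{itemize}
\item[(1)] for all $w,w'\in\Delta_n$, the number $h=H(p(w),p(w'))^2$ satisfies
\[
h+\frac{\lambda^2}{12}h^2\ \le\ \frac{H(w,w')^2}{4\sigma(1-\sigma)};
\]
\item[(2)] the dual objective $\varphi_w(q)=-\sum_{i:w_i>0}w_i\log c_i(q)$ has quadratic growth:
\[
\varphi_w(q)-\varphi_w(p(w))\ \ge\ \frac\sigma r\,H(q,p(w))^2,\qquad\forall q\in\Delta_m .
\]
\end{itemize}
\end{proposition}

\begin{proposition}[\cite{crs,pw,op}]\label{prop:sdpi}
For all $p,q\in\Delta_m$, we have
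\[
H(Ep,Eq)^2\le(1-\omega(E))\,H(p,q)^2 .
\]
\end{proposition}

\begin{remark}
In~\cite{liu}, the Lipschitz property of $p(\cdot)$ is inferred from continuity on a compact set, which by itself gives only uniform continuity. Part~(1) with $\sigma=1/2$ supplies a proof. For linear utilities and budgets $w_i,w'_i\ge\underline w$, it gives $\|p(w)-p(w')\|_2\le\|w-w'\|_2/\sqrt{\underline w}$.
\end{remark}

\subsection{Convergence Rate}
\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $\omega(E)\ge(1-2\sigma)^2$, and that $\omega(E)>0$. Let
\begin{equation}\label{eq:gamma}
\gamma=\sqrt{\frac{1-\omega(E)}{4\sigma(1-\sigma)}} ,
\end{equation}
so that $\gamma\le1$. Then there is a unique equilibrium $p^\star$, and from every starting point
\[
H(p^k,p^\star)\le\gamma^kH(p^0,p^\star).
\]
If $\sigma<1/2$, then also $H(p^k,p^\star)^2\le14/(\lambda^2k)$ for all $k\ge1$.
\end{theorem}
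\begin{proof}
The two propositions give
\begin{equation}\label{eq:step}
H(\Phi(p),\Phi(q))^2+\frac{\lambda^2}{12}H(\Phi(p),\Phi(q))^4\le\gamma^2H(p,q)^2 .
\end{equation}
Thus $\Phi$ is continuous, whatever $E$ is, and has a fixed point by Brouwer's theorem. The hypotheses imply that $\gamma<1$, or that $\gamma=1$ and $\lambda>0$. In both cases~\eqref{eq:step} excludes a second fixed point, and it gives the first bound.

Let $h_k=H(p^k,p^\star)^2$ and $c=\lambda^2/12$. Then $h_{k+1}(1+ch_{k+1})\le h_k$. As long as $h_{k+1}>0$, it follows that
\[
\frac1{h_{k+1}}-\frac1{h_k}\ge\frac c{1+ch_{k+1}}\ge\frac c{1+2c}\ge\frac{\lambda^2}{14}.
\]
Summing over $k$ gives the second bound.\qed
\end{proof}

The Fisher markets need not be solved exactly. In the next corollary we assume that $\log c_i$ can be evaluated at positive rational prices to any precision in polynomial time, as is the case for CES utilities with fixed rational elasticities.

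\begin{corollary}\label{cor:poly}
Fix $\sigma$ and a positive $\omega_0\ge(1-2\sigma)^2$. For markets satisfying Assumption~\ref{ass} and $\omega(E)\ge\omega_0$, a vector $p$ with $H(p,p^\star)\le\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$. If $\omega_0>(1-2\sigma)^2$, the time is polynomial in the input size and $\log(1/\varepsilon)$.
\end{corollary}
\begin{proof}
The exact iteration reaches error $\varepsilon/2$ in $K=O(\varepsilon^{-2})$ steps, or in $K=O(\log(1/\varepsilon))$ steps in the strict case. Since $\Phi$ is nonexpansive, errors made along the way at most add up. So it suffices to solve each Fisher market to Hellinger accuracy $\delta=\varepsilon/(2K+2)$, including a rounding to a fixed number of bits.

By Proposition~\ref{prop:lip}(2), it is enough to minimize $\varphi_w$ within an additive error of order $\delta^2$. Each $c_i$ is nondecreasing and homogeneous, so $c_i((1-\zeta)q+\zeta\bm1/m)\ge(1-\zeta)c_i(q)$. Restricting to $q\ge\zeta\bm1/m$ therefore raises the minimum by at most $-\log(1-\zeta)$. On this set $\varphi_w$ is convex and $(m/\zeta)$-Lipschitz in $\ell_\infty$. With $\zeta$ of order $\delta^2$, the ellipsoid method~\cite{gls} takes time polynomial in the input size and $\log(1/\delta)$.\qed
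\end{proof}

\subsection{Sensitivity of Fisher Prices}\label{sec:lip}
The first lemma says that a CES price index of the kind introduced by Lloyd~\cite{lloyd} overestimates every player's change in the cost of living.

\begin{lemma}\label{lem:index}
If $p$ is a Fisher price vector for $w$, then for all $q\in\Delta_m$,
\[
\sum_{i:w_i>0}w_i\left(\frac{c_i(q)}{c_i(p)}\right)^r\le\sum_jp_j^\sigma q_j^r .
\]
\end{lemma}
\begin{proof}
Fix a player with $w_i>0$ and her equilibrium bundle $x_i$. Put
\[
g(y)=c_i(y^{1/r})^r,\qquad\bar g(y)=\big(x_i^Ty^{1/r}/u_i(x_i)\big)^r .
\]
Then $g\le\bar g$, with equality at $y=p^r$ by~\eqref{eq:opt}. Since $1/r>1$, the function $\bar g$ is differentiable at this point even if some prices vanish, and $\partial_j\bar g(y)=c_i(p)^rx_{ij}p_j^\sigma/w_i$. In particular $\nabla\bar g(y)^Ty=g(y)$. Let $y'=q^r$. For $0<s\le1$, concavity gives
\[
g(y')-g(y)\le\frac{g(y+s(y'-y))-g(y)}s\le\frac{\bar g(y+s(y'-y))-\bar g(y)}s .
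\]
Letting $s\to0$ yields $g(y')\le\nabla\bar g(y)^Ty'$, that is,
\[
w_i\big(c_i(q)/c_i(p)\big)^r\le\sum\nolimits_jx_{ij}p_j^\sigma q_j^r .
\]
Now sum over $i$ and use $\sum_ix_{ij}\le1$.\qed
\end{proof}

The second lemma adds a remainder term to the Stroock--Varopoulos inequality~\cite{varopoulos}. The remainder is what handles the threshold itself.

\begin{lemma}\label{lem:sv}
For all $a,b\ge0$,
\[
(a^\sigma-b^\sigma)(a^r-b^r)\ge(1-\lambda^2)\left[(\sqrt a-\sqrt b)^2+\frac{\lambda^2}6\,\frac{(\sqrt a-\sqrt b)^4}{a+b}\right].
\]
\end{lemma}
\begin{proof}
By continuity we may assume $a,b>0$. Write $a/b=e^{2z}$, $C=\cosh z-1$ and $R=C-z^2/2\ge z^4/24$. After division by $2\sqrt{ab}$, the claim reads
\[
\cosh z-\cosh\lambda z-(1-\lambda^2)C\ \ge\ \frac{\lambda^2(1-\lambda^2)}6\,\frac{C^2}{1+C}.
\]
The left side equals $\sum_{k\ge2}(\lambda^2-\lambda^{2k})z^{2k}/(2k)!$, which is at least $\lambda^2(1-\lambda^2)R$. Finally, $C^2=z^4/4+R(z^2+R)\le6R+2RC\le6R(1+C)$.\qed
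\end{proof}

\begin{proof}[of Proposition~\ref{prop:lip}]
Let $p,q$ be any Fisher price vectors for $w,w'$. If $w_iw_i'>0$, the AM--GM inequality gives
\[
2\sqrt{w_iw_i'}\le w_i\left(\frac{c_i(q)}{c_i(p)}\right)^r+w_i'\left(\frac{c_i(p)}{c_i(q)}\right)^r .
\]
Sum over these players and apply Lemma~\ref{lem:index} in both directions. We obtain $2\sum_i\sqrt{w_iw_i'}\le\sum_j(p_j^\sigma q_j^r+q_j^\sigma p_j^r)$, or equivalently
\[
\sum\nolimits_j(p_j^\sigma-q_j^\sigma)(p_j^r-q_j^r)\le H(w,w')^2 .
\]
By Cauchy--Schwarz, $\sum_j(\sqrt{p_j}-\sqrt{q_j})^4/(p_j+q_j)\ge H(p,q)^4/2$. Lemma~\ref{lem:sv} now gives the inequality in~(1), and the case $w=w'$ gives uniqueness.

For~(2), let $p=p(w)$ and $q\in\Delta_m$. From $-\log s\ge(1-s^r)/r$ and Lemma~\ref{lem:index},
\[
\varphi_w(q)-\varphi_w(p)\ge\frac1r\Big(1-\sum\nolimits_jp_j^\sigma q_j^r\Big).
\]
By the weighted AM--GM inequality, $p_j^\sigma q_j^r\le2\sigma\sqrt{p_jq_j}+(1-2\sigma)q_j$. So the bracket is at least $\sigma H(p,q)^2$.\qed
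\end{proof}

\subsection{Contraction by the Endowment Matrix}\label{sec:sdpi}
We include a proof of this known estimate for completeness.
\begin{proof}[of Proposition~\ref{prop:sdpi}]
Assume $p\ne q$, fix $\beta$, and define $\mu,d$ as in~\eqref{eq:chi}. Let $g_j=\mu_j/|d_j|$ when $d_j\ne0$. For pairs $(j,l)$ with $d_j>0>d_l$, let $\theta_{jl}=2|d_jd_l|/\|d\|_1$. Then $\sum_l\theta_{jl}=|d_j|$ and $\sum_j\theta_{jl}=|d_l|$. Hence
\[
Ed=\sum\nolimits_{j,l}\theta_{jl}(E_j-E_l),\qquad E\mu\ge\sum\nolimits_{j,l}\theta_{jl}(g_jE_j+g_lE_l).
\]
Apply Cauchy--Schwarz, and then~\eqref{eq:chi} with parameter $g_j/(g_j+g_l)$:
\begin{align*}
\sum_i\frac{(Ed)_i^2}{(E\mu)_i}&\le\sum_{j,l}\theta_{jl}\sum_i\frac{(e_{ij}-e_{il})^2}{g_je_{ij}+g_le_{il}}\\
&\le(1-\omega(E))\sum_{j,l}\theta_{jl}\Big(\frac1{g_j}+\frac1{g_l}\Big)=(1-\omega(E))\sum_j\frac{d_j^2}{\mu_j}.
\end{align*}
Thus $1-M_\beta(Ep,Eq)\le(1-\omega(E))(1-M_\beta(p,q))$. Integrate over $\beta$ against the probability density $1/(\pi\sqrt{\beta(1-\beta)})$. The mean of $ab/(\beta a+(1-\beta)b)$ is $\sqrt{ab}$, so the mean of $1-M_\beta$ is $H^2/2$.\qed
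\end{proof}

\subsection{Tightness}
In this subsection $0<\sigma<1/2$. Consider two goods and players who each own something. Fix $\beta\in(0,1)$ and put
\[
\bar w_i=\beta e_{i1}+(1-\beta)e_{i2},\qquad\pi_i=\beta e_{i1}/\bar w_i,\qquad\eta=1-M_\beta(E_1,E_2).
\]
Let $t\in\mathbb R$ be such that every $s_i=\beta+t(\pi_i-\beta)$ lies in $(0,1)$. Give player $i$ the CES weights $s_i\beta^{-r}$ and $(1-s_i)(1-\beta)^{-r}$. At prices $(\beta,1-\beta)$, she earns the fraction $\pi_i$ of her income from good~1 and spends the fraction $s_i$ on it.

Suppose that incomes are computed at prices $(\alpha,1-\alpha)$ and purchases are made at $(\alpha',1-\alpha')$. Let $F(\alpha,\alpha')$ be the spending on good~1 minus $\alpha'$. By~\eqref{eq:share} and $r<1$, we have $F>0$ for $\alpha'$ near $0$ and $F<0$ for $\alpha'$ near $1$, uniformly in $\alpha$.

\begin{lemma}\label{lem:two}
At $(\beta,\beta)$ we have $F=0$, $\partial_\alpha F=t\eta$ and $\partial_{\alpha'}F=-\sigma-rt^2\eta$.
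\end{lemma}
\begin{proof}
Let $v=\beta(1-\beta)$. We have $\sum_i\bar w_i\pi_i=\beta$ and $\sum_i\bar w_i\pi_i(1-\pi_i)=v(1-\eta)$. Hence $\sum_i\bar w_is_i=\beta$ and $\sum_i\bar w_i(\pi_i-\beta)^2=v\eta$. The income of player $i$ has derivative $\bar w_i(\pi_i-\beta)/v$ in $\alpha$, which gives $\partial_\alpha F=t\eta$. Her spending fraction has derivative $rs_i(1-s_i)/v$ in $\alpha'$, which gives $\partial_{\alpha'}F=r(1-t^2\eta)-1$.\qed
\end{proof}

\begin{proposition}\label{prop:tight}
For each $\omega\in[0,1)$, there is a $2\times2$ CES market of elasticity $\sigma$ and overlap $\omega$ with a unique equilibrium $p^\star$ and the following behavior. Define $\gamma$ by~\eqref{eq:gamma}, and let $p^0\ne p^\star$.
\begin{itemize}
\item[(1)] If $\gamma<1$, then $H(p^{k+1},p^\star)/H(p^k,p^\star)\to\gamma$.
\item[(2)] If $\gamma=1$, then $H(p^k,p^\star)=\Theta(k^{-1/2})$.
\item[(3)] If $\gamma>1$, then $p^k$ does not converge.
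\end{itemize}
Moreover, the Lipschitz constant $1/(2\sqrt{\sigma(1-\sigma)})$ of $p(\cdot)$ cannot be lowered.
\end{proposition}
\begin{proof}
Let $e_{11}=e_{22}=(1+\sqrt{1-\omega})/2$ and $\beta=1/2$. By convexity and symmetry, the overlap is $M_{1/2}(E_1,E_2)=\omega$. Take $t=-\sqrt{\sigma/(r\eta)}$. Then $s_1=1-s_2=(1-\sqrt{\sigma/r})/2\in(0,1/2)$.

Write $\Phi(\alpha,1-\alpha)=(\phi(\alpha),1-\phi(\alpha))$, so that $\phi(\alpha)$ is the unique zero of $F(\alpha,\cdot)$ in $(0,1)$. Raising $\alpha$ moves income to player~1, who spends the smaller fraction on good~1 at all prices. So $F$, and with it $\phi$, is strictly decreasing in $\alpha$. Hence $1/2$ is the only fixed point, and no other orbit reaches it. By Lemma~\ref{lem:two}, the implicit function theorem and symmetry,
\[
\phi(\tfrac12+d)=\tfrac12+\frac{t\eta}{\sigma+rt^2\eta}\,d+O(d^3)=\tfrac12-\gamma d+O(d^3).
\]
The Hellinger distance to $p^\star$ is asymptotic to $|d|$. With Theorem~\ref{thm:main}, this proves (1) and~(3). If $\gamma=1$, it gives $d_{k+1}^{-2}\le d_k^{-2}+O(1)$, which is the lower bound in~(2). For the last claim, take $\omega=0$. Then $E$ is the identity and $\Phi=p(\cdot)$.\qed
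\end{proof}

The threshold is also exact for each individual endowment matrix.

\begin{theorem}\label{thm:converse}
If $\omega(E)<(1-2\sigma)^2$, there are CES utilities of elasticity $\sigma$, with all weights positive, for which $\Phi$ has at least three fixed points.
\end{theorem}
\begin{proof}
Relabel the goods and choose $\beta$ so that $\eta=1-M_\beta(E_1,E_2)>4\sigma r$. Define the weights on goods 1 and 2 as above, with $t=1/(2r)\in(0,1)$. Players who own neither good get weights $(1,1)$. The function $f(\alpha)=F(\alpha,\alpha)$ has $f(\beta)=0$ and $f'(\beta)=\eta/(4r)-\sigma>0$. So there are points $0<\alpha_0<\alpha_1<\alpha_2<\alpha_3<1$ at which $f$ has signs $+,-,+,-$.

Give every player the weight $\zeta>0$ on each remaining good. Consider prices $p=(\alpha,1-\alpha,p_3,\dots,p_m)$ with $\alpha\in[\alpha_0,\alpha_3]$ and $p_j\in[0,\delta]$ for $j\ge3$. Set
\[
G_j(p)=\sum_i\frac{a_{ij}(Ep)_i}{\sum_la_{il}p_l^r}-p_j^\sigma .
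\]
At positive prices, $G_j$ is $p_j^\sigma$ times the excess demand for good $j$. It is continuous in $(p,\zeta)$, and $G_1=\alpha^{-r}f(\alpha)$ when $p_3=\dots=p_m=0$.

Choose $\delta$ small, and then $\zeta$ small. Then $G_1$ has the sign of $f(\alpha_k)$ on each face $\alpha=\alpha_k$. For $j\ge3$, we have $G_j>0$ where $p_j=0$ and $G_j<0$ where $p_j=\delta$. By the Poincar\'e--Miranda theorem, $G_1,G_3,\dots,G_m$ have a common zero in the interior of each box $[\alpha_k,\alpha_{k+1}]\times[0,\delta]^{m-2}$, $k=0,1,2$. Good~2 clears by Walras' law. The three ratios $p_1/p_2$ differ, so normalization gives three equilibria.\qed
\end{proof}

\section{Hardness Below the Threshold}\label{sec:hard}
We now show that the obstruction applies to every algorithm. At positive prices, let $B_j(p)$ be the total spending on good $j$ when the incomes are $Ep$. We say that $p$ is \emph{$\varepsilon$-clearing} if $|B_j(p)/p_j-1|\le\varepsilon$ for all $j$.

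\begin{theorem}\label{thm:hard}
Fix a rational $\sigma\in[0,1/2)$ and $\omega_0<(1-2\sigma)^2$. There is a constant $\varepsilon>0$ for which both of the following problems are PPAD-hard, for CES markets of elasticity $\sigma$ with $\omega(E)\ge\tau(E)\ge\omega_0$:
\begin{itemize}
\item[(1)] find an $\varepsilon$-clearing price vector;
\item[(2)] find a price vector within Hellinger distance $\varepsilon/\sqrt m$ of an equilibrium.
\end{itemize}
In the hard instances, an equilibrium exists, all equilibrium prices are positive, and each player wants at most two goods.
\end{theorem}

Together with Corollary~\ref{cor:poly}, this gives a dichotomy with no gap.

\begin{corollary}
Fix a rational $\sigma\in(0,1/2)$ and $\omega_0\in[0,1]$. Given a CES market of elasticity $\sigma$ with $\omega(E)\ge\omega_0$, and $1/\varepsilon$ in unary, consider the problem of finding prices within Hellinger distance $\varepsilon$ of an equilibrium. It is solvable in polynomial time if $\omega_0\ge(1-2\sigma)^2$, and is PPAD-hard otherwise. The same holds with $\tau(E)$ in place of $\omega(E)$.
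\end{corollary}

The reduction uses a two-good market that lies exactly on the threshold. Its equilibrium is unique, but its prices respond to a small transfer of spending like a cube root. Weak links between copies of this market therefore suffice to run a circuit, and they cost almost no overlap.

\subsection{A Cubic System}
An instance of \textsc{Pure-Circuit} is a set of nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item \textsf{COPY}: if the input is in $\{0,1\}$, the output equals it.
\item \textsf{NOR}: the output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item \textsf{PURIFY}: at least one of the two outputs is in $\{0,1\}$, and if the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete, even if each node is the input of exactly one gate~\cite[Corollary~2.3]{dfhm}.

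\begin{lemma}\label{lem:cubic}
The following problem is PPAD-hard. The input is a finite set $V$, a rational vector $b\in[-1,1]^V$, and a matrix $A\in\{0,\pm1\}^{V\times V}$ with zero diagonal and $\sum_{v'}(|A_{vv'}|+|A_{v'v}|)\le3$ for all $v$. The task is to find $Y\in\mathbb R^V$ with
\begin{equation}\label{eq:cubic}
|Y_v^3-(AY)_v-b_v|\le0.01,\qquad\forall v\in V .
\end{equation}
\end{lemma}
\begin{proof}
For each node $g$, introduce variables $P_g,Q_g,Z_g$ and equations
\[
P_g^3=h_g,\qquad Q_g^3=P_g,\qquad Z_g^3=Q_g .
\]
Here $h_g$ depends on the gate with output $g$. For \textsf{COPY} with input $f$, set $h_g=Z_f$. For \textsf{NOR} with inputs $f,f'$, set $h_g=-Z_f-Z_{f'}-1$. For \textsf{PURIFY} with input $f$, use $Z_f+1/2$ for one output and $Z_f-1/2$ for the other. This system has the required form.

In any solution of~\eqref{eq:cubic}, the largest absolute value $M$ of a variable satisfies $M^3\le2M+1.01$, so $M\le2$. It follows that $|Q_g|\le1.27$ and $|Z_g|\le1.1$. If $h_g\ge0.4$, then successively $P_g\ge0.73$, $Q_g\ge0.89$ and $Z_g\ge0.9$. Symmetrically, $h_g\le-0.4$ implies $Z_g\le-0.9$.

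Assign to $g$ the value $1$ if $Z_g\ge0.9$, the value $0$ if $Z_g\le-0.9$, and $\bot$ otherwise. The \textsf{COPY} gates are satisfied. At a \textsf{NOR} gate, $h_g\ge0.8$ if both inputs are $0$, and $h_g\le-0.8$ if one is $1$. At a \textsf{PURIFY} gate, one output always has $|h_g|\ge0.5$. If the input is in $\{0,1\}$, both outputs have $|h_g|\ge0.4$ with the sign of $Z_f$.\qed
\end{proof}

\subsection{A Market on the Threshold}
Let $0<\sigma<1/2$ and $t=1/(2r)$. Consider two goods, $+$ and $-$, and three CES players. A \emph{fund} owns $\lambda^2$ of each good and has equal weights. Each good also has a \emph{local player}, who owns the remaining $1-\lambda^2$ of it. She has weight $1+t$ on her own good and $1-t$ on the other. For prices $1\pm d$ with $|d|<1$, define
\begin{align*}
K(d)&=\frac{(1+d)^r-(1-d)^r}{(1+d)^r+(1-d)^r}=\tanh(r\operatorname{artanh}d),\\
L(d)&=\frac{1+d}2\,\frac{K+t}{1+tK}+\frac{1-d}2\,\frac{K-t}{1-tK}=\frac{(1-t^2)K+td(1-K^2)}{1-t^2K^2}.
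\end{align*}
By~\eqref{eq:share}, the fund spends $\lambda^2(1\pm K)$ on good $\pm$, and the two local players together spend $(1-\lambda^2)(1\pm L)$. So the market clears exactly at the zeros of
\[
\psi(d)=d-\lambda^2K(d)-(1-\lambda^2)L(d).
\]
The functions $K$ and $L$ are odd, analytic and bounded by $1$ in absolute value. They have $K'(0)=r$ and $L'(0)=r+1/(4r)$.

\begin{lemma}\label{lem:psi}
We have $\psi(d)=c_0d^3+O(d^5)$, where $c_0=\sigma\lambda^2/12$. For each $\bar d<1$, there is $c>0$ such that $|\psi(d)|\ge c|d|^3$ on $[-\bar d,\bar d]$.
\end{lemma}
\begin{proof}
Using $(1-\lambda^2)t=2\sigma$ and $(1-\lambda^2)t^2=\sigma/r$, we obtain
\[
(1-t^2K^2)\,\psi=\lambda(d-K/r)+(2\sigma-t^2)\,dK^2+\lambda^2t^2K^3 .
\]
Substitute $K=rd+r(1-r^2)d^3/3+O(d^5)$. The linear term vanishes. Since $r=(1+\lambda)/2$ and $2\sigma=1-\lambda$, the cubic coefficient is
\[
-\frac{\lambda(1-r^2)}3+2\sigma r^2-\frac14+\frac{\lambda^2r}4=\frac{\lambda^2(1-\lambda)}{24}=c_0 .
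\]
By~\eqref{eq:tau}, this market has overlap at least $\lambda^2$. Theorem~\ref{thm:main} therefore shows that $0$ is the only zero of $\psi$ in $(-1,1)$. So $\psi(d)/d^3$ extends to a continuous function without zeros, which gives the second claim.\qed
\end{proof}

\subsection{The Reduction}
Take an instance $(A,b)$ of Lemma~\ref{lem:cubic}. Let $\theta\in(0,1)$ be a small rational constant, and put
\[
\nu=4c_0\theta^2,\qquad\ell=1-\lambda^2+4r^2\nu,\qquad\tau=\lambda^2-(1+4r^2)\nu .
\]
Then $\tau+\ell+\nu=1$. We take $\theta$ so small that $\tau\ge\max\{\omega_0,\lambda^2/2\}$. Let $N$ be the symmetric stochastic matrix with off-diagonal entries $N_{vv'}=(|A_{vv'}|+|A_{v'v}|)/4$. Its diagonal entries are at least $1/4$.

The goods are the pairs $(v,s)$ with $v\in V$ and $s=\pm1$. Each $v$ has five players.
\begin{itemize}
\item A \emph{fund} owns $\tau/|V|$ of every good in the market. It wants only $(v,+)$ and $(v,-)$, with equal weights.
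\item For each $s$, a \emph{local player} owns $\ell$ of good $(v,s)$. She has weight $1+t$ on it and weight $1-t$ on $(v,-s)$.
\item For each $s$, a \emph{link player} wants only $(v,s)$. Of each good $(v',s')$, she owns
\[
\frac\nu2\Big(N_{vv'}+\frac{ss'A_{vv'}}4+\frac{s\theta b_v}4\,\bm1(v'=v)\Big)\ \ge\ 0 .
\]
\end{itemize}
The link players together own $\nu$ of each good, so every supply is $1$. The funds ensure that $\tau(E)\ge\tau\ge\omega_0$.

Scale any positive price vector to have average $1$, and write $p_{v,\pm}=\mu_v(1\pm d_v)$. Each fund then has income $2\tau$, and
\begin{equation}\label{eq:spend}
\begin{split}
B_{v,\pm}={}&\tau(1\pm K(d_v))+\ell\mu_v(1\pm L(d_v))+\nu(N\mu)_v\\
&\pm\frac\nu4\Big(\sum\nolimits_{v'}A_{vv'}\mu_{v'}d_{v'}+\theta b_v\mu_v\Big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:decode}
Let $\theta$ be sufficiently small in terms of $\sigma$. Suppose that, for all goods,
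\begin{equation}\label{eq:approx}
|B_{v,\pm}-p_{v,\pm}|\le\theta^4\mu_v\qquad\text{and}\qquad B_{v,\pm}\le2p_{v,\pm}.
\end{equation}
Then $Y=d/\theta$ satisfies~\eqref{eq:cubic}. Moreover, all prices are bounded below by a positive constant that depends only on $\sigma$.
\end{lemma}
\begin{proof}
All implied constants depend only on $\sigma$. Averaging the two signs in~\eqref{eq:spend} gives
\[
|\tau(1-\mu_v)+\nu((N\mu)_v-\mu_v)|\le\theta^4\mu_v .
\]
The term $(N\mu)_v-\mu_v$ is nonpositive where $\mu_v$ is largest, and nonnegative where it is smallest. Hence $\mu_v=1+O(\theta^4)$ for every $v$, and we may assume $\mu_v\le2$.

Next, $1-|K(d)|\ge(1-|d|)^r$, because $(1+d)^r+(1-d)^r\le2$. The fund's spending on the cheaper good of the pair thus shows that $\tau(1-|d_v|)^r\le4(1-|d_v|)$. Therefore
\[
|d_v|\le\bar d:=1-(\lambda^2/8)^{1/\sigma},
\]
which proves the lower bound on prices.

Half the difference of the two signs in~\eqref{eq:spend} now gives
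\begin{equation}\label{eq:odd}
\psi(d_v)+\nu\big[(1+4r^2)K(d_v)-4r^2L(d_v)\big]=c_0\theta^2\big((Ad)_v+\theta b_v\big)+O(\theta^4).
\end{equation}
The square bracket is odd and has derivative zero at the origin, so it is $O(|d_v|^3)$. Let $D=\max_v|d_v|$. For small $\theta$, Lemma~\ref{lem:psi} and~\eqref{eq:odd} imply $D^3=O(\theta^2D+\theta^3)$, and so $D=O(\theta)$. The left side of~\eqref{eq:odd} is then $c_0d_v^3+O(\theta^5)$. Dividing by $c_0\theta^3$ yields $Y_v^3=(AY)_v+b_v+O(\theta)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
\emph{Positive elasticity.} Fix $\theta$ as in Lemma~\ref{lem:decode}, and let $\delta=\theta^4/6$. The market is built in polynomial time. It has an equilibrium because $\Phi$ is continuous. All equilibrium prices are positive, since a fund has no optimal bundle if one of its goods is free. Every $\delta$-clearing vector satisfies~\eqref{eq:approx}, so Lemmas~\ref{lem:cubic} and~\ref{lem:decode} prove~(1).

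By Lemma~\ref{lem:decode}, every equilibrium $p^\star\in\Delta_m$ has $p_j^\star=\Omega(1/m)$. If $H(p,p^\star)\le\varepsilon/\sqrt m$, then $p_j/p_j^\star=1+O(\varepsilon)$ for all $j$. All incomes and all fractions~\eqref{eq:share} then change by factors $1+O(\varepsilon)$. So $p$ is $\delta$-clearing for a small constant $\varepsilon$, which proves~(2).

\emph{Leontief utilities.} Given $\omega_0<1$, build the market above for an auxiliary rational elasticity $\sigma\in(0,1/2)$ with $(1-2\sigma)^2>\omega_0$. We replace each two-good CES player by a group of Leontief players. The Stieltjes transform of Lamperti's probability density~\cite{lamperti} gives, for $y>0$,
\[
\frac{y^r}{1+y^r}=\int_0^\infty\frac y{y+z}\cdot\frac{\sin\pi r}\pi\,\frac{z^{r-1}\,dz}{z^{2r}+2z^r\cos\pi r+1}.
\]
Let $h_\pm$ be the spending fractions of a CES player with weights $a_\pm$. Taking $y=(a_+/a_-)^{1/r}p_+/p_-$ and rescaling $z$, we see that $h_+$ is an average of Leontief fractions $p_+/(p_++zp_-)$. The distribution of $z$ does not depend on prices.

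Approximate this distribution within Kolmogorov distance $\delta/2$ by one with finitely many positive rational atoms and rational masses. The integrand is monotone in $z$ with values in $[0,1]$. So the resulting fractions $\hat h_\pm$ are within $\delta/2$ of $h_\pm$ at all positive prices. Divide the fraction $1-\delta$ of the player's endowment among these Leontief players in proportion to the masses. Give the fraction $\delta/2$ to a player who wants only $+$, and $\delta/2$ to one who wants only $-$. The group has constant size, and its spending fractions satisfy
\[
\tilde h_\pm=(1-\delta)\hat h_\pm+\delta/2\ \ge\ (1-\delta)h_\pm,\qquad\text{and hence}\quad|\tilde h_\pm-h_\pm|\le\delta .
\]
The Fisher share and the total spending on each pair of goods are unchanged.

Let $\tilde B$ denote spending in the Leontief market, and let $p$ be $\delta$-clearing there. Then $B_{v,\pm}\le\tilde B_{v,\pm}/(1-\delta)\le2p_{v,\pm}$, and
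\[
|B_{v,\pm}-p_{v,\pm}|\le\delta(\tilde B_{v,+}+\tilde B_{v,-})+\delta p_{v,\pm}\le6\delta\mu_v .
\]
So~\eqref{eq:approx} holds, and (1) follows. The single-minded members of the funds spend at least $\tau\delta$ on every good. Hence all equilibrium prices are positive. Also, $\tilde B$ maps the set of vectors $p\ge\tau\delta\bm1$ with average $1$ continuously into itself, so an equilibrium exists. Part~(2) follows as before.\qed
\end{proof}

\section{Extension to Random Endowments}\label{sec:random}
We return to the setting that motivated~\cite{liu}. Let $\xi_{ij}$ be i.i.d.\ random variables in $[0,1]$ with mean $\bar\xi>0$, and let $e_{ij}=\xi_{ij}/\sum_{i'}\xi_{i'j}$. For two independent copies $\xi,\xi'$, put
\[
\bar\omega=\frac1{\bar\xi}\ \mathbb E\left[\frac{2\xi\xi'}{\xi+\xi'}\right]\in(0,1].
\]

\begin{theorem}\label{thm:random}
Let $0<\varepsilon<1$. With probability at least $1-2m^2\exp(-\varepsilon^2n\bar\xi\bar\omega/3)$, the matrix $E$ is well defined and
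\[
\frac{1-\varepsilon}{1+\varepsilon}\,\bar\omega\le\omega(E)\le\frac{1+\varepsilon}{1-\varepsilon}\,\bar\omega .
\]
In particular, fix the distribution and $\sigma\in(0,1/2]$, and put $\sigma_c=(1-\sqrt{\bar\omega})/2$. As $n/\log m\to\infty$, the following hold with probability tending to one.
\begin{itemize}
\item[(1)] If $\sigma>\sigma_c$, Algorithm~\ref{alg} converges linearly, at a rate independent of $n$ and $m$, for all utilities satisfying Assumption~\ref{ass}.
\item[(2)] If $\sigma<\sigma_c$, some CES utilities of elasticity $\sigma$ give at least three equilibria.
\end{itemize}
In both parts the utilities may depend on $E$.
\end{theorem}
\begin{proof}
Let $f_\beta(a,b)=ab/(\beta a+(1-\beta)b)$ and $g(a,b)=4a^2b/(a+b)^2$. The function $f_\beta$ is convex in $\beta$. Its tangent at $\beta=1/2$ gives
\begin{equation}\label{eq:tangent}
f_\beta(a,b)\ge(1-\beta)g(a,b)+\beta g(b,a),
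\end{equation}
with equality at $\beta=1/2$. Each $S_{jl}=\sum_ig(\xi_{ij},\xi_{il})$ is a sum of independent variables in $[0,1]$. For $j\ne l$ its mean is $n\bar\xi\bar\omega$, by symmetry. For $j=l$ it is the $j$-th column sum, with mean $n\bar\xi$. By the Chernoff and union bounds, all $m^2$ sums are within a factor $1\pm\varepsilon$ of their means with the stated probability.

Since $f_\beta$ is nondecreasing and homogeneous in $(a,b)$, the lower bound on $\omega(E)$ follows from~\eqref{eq:tangent}, and the upper bound from its equality case. Theorems~\ref{thm:main} and~\ref{thm:converse} then give (1) and~(2).\qed
\end{proof}

Since $\sigma_c<1/2$, part~(1) always covers linear utilities. In the experiments of~\cite{liu}, an entry is uniform on $[0,1]$ with probability $q$, and is zero otherwise. From $\int_0^1\!\int_0^1\frac{ab}{a+b}\,da\,db=\frac23(1-\ln2)$, we get $\bar\omega=\frac83(1-\ln2)\,q$. Table~\ref{tab} evaluates this formula for dense endowments and for the three densities used there. With dense uniform endowments, the iteration contracts for all tastes at $\rho=-19$, but not at $\rho=-20$.

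\begin{table}[htbp]
\centering
\caption{Thresholds for uniform random endowments, computed from Theorem~\ref{thm:random}.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}
\toprule
Density $q$ & $1$ & $0.5$ & $0.05$ & $0.02$\\
\midrule
Limiting overlap $\bar\omega$ & $0.818$ & $0.409$ & $0.041$ & $0.016$\\
Critical elasticity $\sigma_c$ & $0.048$ & $0.180$ & $0.399$ & $0.436$\\
Critical exponent $1-1/\sigma_c$ & $-19.96$ & $-4.55$ & $-1.51$ & $-1.29$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
In squared Hellinger distance, a Fisher market amplifies a change of budgets by a factor of at most $1/(4\sigma(1-\sigma))$, and the endowment matrix multiplies a change of prices by at most $1-\omega(E)$. When the product of these factors is at most one, and $\sigma<1/2$, any Fisher solver becomes an Arrow--Debreu solver with a number of calls independent of the size of the market. Once the product is allowed to exceed one, the problem is PPAD-hard. Our bounds are worst-case over tastes, and on sparse random instances they allow many more outer iterations than are observed in~\cite{liu}. We have not determined the typical rate when tastes and endowments are independent.

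\end{document}
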